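# ACTUATOR SETS IN ELLIPTIC CONTROL WITH $L^1$-COST: A SHARP $\log\log$ LOWER BOUND FOR THE PERIMETER

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We consider distributed control of the Poisson equation with control cost $\frac\alpha2\|u\|_{L^2}^2+\beta\|u\|_{L^1}$, without control bounds, in dimension $n\le3$. The set where the optimal control is nonzero is used to place control devices. Suppose that the active set of the limit problem $\alpha=0$ is the closure of a smooth open set $D$, near which the Laplacian of the desired state is smooth and nonzero. We prove that, as $\alpha\to0$, the actuator set has perimeter at least $(2-o(1))\operatorname{Per}(D)\log_3\log(1/\alpha)$. Every smooth $D$ compactly contained in the domain occurs for some smooth desired state. For a quadratic desired state on a ball and small $\beta$ the bound is attained, and the actuator set consists of a ball and $\log_3\log(1/\alpha)+O(1)$ concentric shells.

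**KEYWORDS:** sparse optimal control, actuator placement, Tikhonov regularization, perimeter, biharmonic obstacle problem.

## 1. Introduction

We study the geometry of the regions that an $L^1$-control cost selects for control devices. Our model problem is the one analyzed by Stadler [11, Section 3], for the Laplace operator:

$$
\left\{\begin{array}{l}
\text{minimize } \frac12\|y-y_d\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2+\beta\|u\|_{L^1}\\
\qquad\text{over }(y,u)\in H_0^1(\Omega)\times L^2(\Omega)\\
\text{subject to } -\Delta y=u\ \text{ in }\Omega .
\end{array}\right.\tag{$\mathcal P$}
$$

Here $\Omega\subset\mathbb R^n$, $n\le3$, is a smooth bounded domain, $y_d\in L^2(\Omega)$, and $\alpha,\beta>0$. We keep $\beta$ fixed, denote the optimal control by $u_\alpha$, and call $\omega_\alpha:=\{u_\alpha\ne0\}$ the *actuator set*.

For $\alpha=0$ an optimal control need not exist in $L^1(\Omega)$. The proposal of [11] is therefore to solve $(\mathcal P)$ with small $\alpha$ and to put devices on $\omega_\alpha$. It is shown there that parts of $\omega_\alpha$ with opposite signs are separated, and this separation is in fact uniform in $\alpha$ (see Section 2). One would like to improve this to uniform bounds for the number of devices and the size of their boundaries, at least when the limit problem selects a smooth region.

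We show that no uniform perimeter bound holds in this favorable case. Let the limiting active set be the closure of a smooth open set $D$, and let $\Delta y_d$ be smooth and nonzero near $\overline D$. Then

$$
\liminf_{\alpha\to0}\frac{\operatorname{Per}(\omega_\alpha)}{\log\log(1/\alpha)}\ \ge\ \frac{2}{\log 3}\,\operatorname{Per}(D)\tag{1}
$$

by Theorem 6, where $\operatorname{Per}$ is the perimeter in the $BV$ sense. No symmetry is assumed. For a quadratic $y_d$ on a ball and small $\beta$, Theorem 7 gives equality, so neither the rate nor the constant can be improved. In that example the number of devices is unbounded too. They form shells of thickness comparable to $\alpha^{1/4}$, separated by gaps of orders $\alpha^{1/6},\alpha^{2/9},\alpha^{13/54},\dots$

Earlier work on $\alpha\to0$ concerns convergence of controls and states; see [13] for bounded controls and [5] for measure-valued limits. The limit problem is dual to a biharmonic obstacle problem, for whose regularity we refer to [3, 6, 10]. Smooth active sets are also assumed in [1], in the related setting of state constraints, and penalization errors for that setting are estimated in [8]. Finite perimeter of optimal source regions is proved in [2] for the compliance functional.

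Infinitely many switchings are familiar from Fuller's phenomenon. There they belong to the unregularized problem, and a suitable regularization removes them [4]. Here the limiting set is smooth, and the regularization creates the oscillations. To our knowledge, divergence of $\operatorname{Per}(\omega_\alpha)$ for $(\mathcal P)$ has not been shown before, even for $n=1$.

The number 3 comes from the equation $W''''+\max(W,0)=1$, which describes a heavy beam on a tensionless foundation [12]. Oscillations of related fourth-order equations are studied in [7, 9]. Informally, a contact zone carrying a large force $M$ is followed by a gap of length about $M$, and the next contact zone carries a force of about $M^3$. After rescaling, the force must grow from order one inside $D$ to order $\alpha^{-1/4}$ at $\partial D$. To use this without symmetry, we differentiate the optimality system with a tangential operator that annihilates the limiting profile.

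Section 2 contains the optimality conditions and the limit problem. Section 3 derives estimates for small $\alpha$, and Section 4 proves (1). Examples, including the one showing sharpness, are given in Section 5.

## 2. Optimality system and limit problem

We write $x_\pm=\max(\pm x,0)$ and $V=H^2(\Omega)\cap H_0^1(\Omega)$. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. Throughout,
$$\varepsilon:=\alpha^{1/4}.$$
Constants $c,C>0$ are independent of $\alpha$, and $a\asymp b$ means $cb\le a\le Cb$.

By [11, (17) and (18)], the solution of $(\mathcal P)$ and its adjoint state $p_\alpha\in V$ satisfy

$$
-\Delta y_\alpha=u_\alpha,\qquad -\Delta p_\alpha=y_d-y_\alpha,\qquad \alpha u_\alpha=(p_\alpha-\beta)_+-(p_\alpha+\beta)_- .\tag{2}
$$

Thus $\omega_\alpha=\{|p_\alpha|>\beta\}$. Comparison with $u=0$ gives $\|\Delta p_\alpha\|\le\|y_d\|$. Since $V\subset C^{0,1/2}(\overline\Omega)$, the sets $\{u_\alpha>0\}$ and $\{u_\alpha<0\}$ have distance at least $c\beta^2/\|y_d\|^2$. This is the uniform separation mentioned above.

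For $\alpha=0$, the adjoint state is the unique solution $p_0$ of

$$
\text{minimize }\|\Delta p+y_d\|^2\quad\text{over }p\in V,\ |p|\le\beta .\tag{3}
$$

The optimal control is the measure $\mu$ defined by

$$
\langle\mu,\psi\rangle=-(\Delta p_0+y_d,\Delta\psi),\qquad\psi\in V;\tag{4}
$$

see [5]. We use only the definitions (3) and (4), and we assume the following.

**Assumption (A).** The active set $\{|p_0|=\beta\}$ is the closure of a nonempty open set $D$ with $C^\infty$ boundary $\Gamma$. In a neighborhood of $\overline D$, the distribution $g:=-\Delta y_d$ is a smooth function without zeros.

Let $t$ be the signed distance to $\Gamma$, negative in $D$. Near $\overline D$, the sign $\kappa:=\operatorname{sign}p_0$ is locally constant. The next lemma splits $\mu$ into a volume part and a surface part, as in [1].

**Lemma 1.** *Under (A), we have $\kappa g>0$ on $\overline D$. There is a smooth function $m>0$ near $\Gamma$ such that*
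$$
\kappa p_0-\beta=-m\,t_+^3\ \text{ near }\Gamma,\qquad \kappa\mu=|g|\,\mathbf 1_D+6m\,\delta(t),
$$
*where $\delta(t)$ is the surface measure on $\Gamma$.*

*Proof:* The variational inequality for (3) shows that $\mu$ is supported in $\overline D$ and that $\kappa\mu$ is nonnegative, hence a measure. Near $\overline D$ we have $\mu=g-\Delta^2p_0$. In particular $\mu=g$ in $D$, so $\kappa g>0$ on $\overline D$.

The $H^2$-function $v_0=\kappa p_0-\beta$ vanishes in $D$. On the outer side of $\Gamma$ it solves $\Delta^2v_0=|g|$, with $v_0=\partial_tv_0=0$ on $\Gamma$. It is therefore smooth up to $\Gamma$ from that side. A jump of $\partial_t^2v_0$ would put a term $\delta'(t)$ into the measure $\mu$, which is impossible. Hence $v_0=-mt_+^3$, where $m$ is smooth and nonnegative for $t\ge0$. This gives the formula for $\mu$.

Evaluating $\Delta^2v_0=|g|$ at $t=0+$ yields
$$-24\,\partial_tm-12\,m\,\Delta t=|g|.$$
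At a zero of $m$ on $\Gamma$ we would have $\partial_tm<0$, contradicting $m\ge0$. Thus $m>0$ on $\Gamma$, and we extend it smoothly across $\Gamma$. ■

## 3. Properties of solutions of $(\mathcal P)$ for small $\alpha$

Set $e=p_\alpha-p_0$ and, near $\overline D$, set $v=\kappa p_\alpha-\beta$. We shall use the Caccioppoli inequality

$$
\int\zeta^4z\,\Delta^2z\ \ge\ -C_\zeta\int_{\operatorname{supp}\zeta}z^2,\qquad z\in H^4_{\rm loc},\ \zeta\in C_c^\infty .\tag{5}
$$

To obtain it, integrate by parts twice and use $\int\zeta^2|\nabla z|^2=-\int\zeta^2z\Delta z+\frac12\int z^2\Delta(\zeta^2)$. Young's inequality then absorbs all derivatives of $z$ into $\int\zeta^4(\Delta z)^2$.

**Lemma 2.** *Under (A), for small $\alpha$,*
$$
\|e\|_{H^2}^2+\|v\|_{L^1(D)}\le C\varepsilon^3 .\tag{6}
$$
*In a fixed neighborhood of $\overline D$, the actuator set is $\{v>0\}$, and*
$$
\Delta^2v+\alpha^{-1}v_+=|g| .\tag{7}
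$$
*Moreover, $\|v\|_{L^1(D')}\le C_{D'}\,\alpha$ for every $D'\Subset D$.*

*Proof:* From (2) and (4),
$$\|\Delta e\|^2=\int e\,d\mu-(u_\alpha,e).$$
Pointwise, $u_\alpha p_\alpha=\alpha u_\alpha^2+\beta|u_\alpha|$ and $u_\alpha p_0\le\beta|u_\alpha|$. Also $\kappa e=v$ on $\overline D$. With $E^2:=\|\Delta e\|^2+\alpha\|u_\alpha\|^2$, we obtain

$$
E^2+\int v_-\,d|\mu|\le\int v_+\,d|\mu| .\tag{8}
$$

Since $v_+\le\alpha|u_\alpha|$, the $L^2$-norm of $v_+$ is at most $\varepsilon^2E$.

On almost every normal line, the value of $v$ at $t=0$ differs from its mean over $(-\varepsilon,\varepsilon)$ by at most $C\varepsilon^{3/2}\|\partial_t^2v\|_{L^2(-\varepsilon,\varepsilon)}$. Using $v=\kappa e-mt_+^3$ and $\|e\|_{H^2}\le CE$, we find
$$
\int_\Gamma v_+\le C\big(\varepsilon^{-1/2}\varepsilon^2E+\varepsilon^{3/2}E+\varepsilon^3\big).
$$
The right side of (8) is thus at most $C(\varepsilon^{3/2}E+\varepsilon^3)$, and (6) follows.

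As $n\le3$, we have $\|e\|_{L^\infty}\le C\varepsilon^{3/2}$. Hence $\kappa p_\alpha>0$ near $\overline D$, and (2) gives (7) and the description of the actuator set.

Finally, $v(\alpha^{-1}v_+-|g|)\ge c|v|-C\alpha$ in $D$. Choose $\zeta\in C_c^\infty(D)$ equal to one on $D'$. Then (5) and (7) yield
$$
\int_{D'}|v|\le C\alpha+C\|v\|_{L^\infty(D)}\|v\|_{L^1(D)}\le C\alpha+C\varepsilon^{9/2}\le C\alpha .\qquad■
$$

Next we show that (7) is almost one-dimensional near $\Gamma$. Let $s\in S$, with $S\subset\mathbb R^{n-1}$ a cube, parametrize a piece of $\Gamma$ by a chart that extends beyond $\overline S$. We use normal coordinates $(s,t)$ on the patch $\Pi=S\times(-d,d)$, where $d>0$ is small and fixed. Replacing $y_d$ by $-y_d$ if necessary, we take $\kappa=1$ on this patch. For $n=1$ there are no variables $s$, and all terms containing tangential derivatives are absent.

**Lemma 3.** *Under (A), for small $\alpha$, the function $w=v/m$ satisfies*
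$$
\|w+t_+^3\|_{H^2(\Pi)}^2+\|\nabla_sw\|_{H^2(\Pi)}^2+\frac1\alpha\int_{\Pi\cap\{w>0\}}|\nabla_sw|^2\le C\varepsilon^3 .\tag{9}
$$
*Moreover, there is $G=(G_0,\dots,G_n)$ with $\|G\|_{L^2(\Pi)}^2\le C\varepsilon^3$ such that*
$$
\partial_t^4w+\frac{w_+}\alpha=\frac gm\mathbf 1_{\{t<0\}}+G_0+\sum_{i<n}\partial_{s_i}G_i+\partial_tG_n .\tag{10}
$$

*Proof:* The first term in (9) is bounded by (6), because $z:=w+t_+^3=e/m$.

Fix $i<n$ and a cutoff $\zeta$ that equals one on $\Pi$ and is supported in a slightly larger patch. Define
$$Yf:=\zeta\,m\,\partial_{s_i}(f/m).$$
This operator annihilates $m$ times any distribution depending only on $t$. By Lemma 1,
$$
\varphi:=Yv=Ye,\qquad Y\mu=(Yg)\mathbf 1_D .
$$
In addition, $Y(v_+)=\mathbf 1_{\{v>0\}}\varphi$. By (7) we have $v\in H^4_{\rm loc}$, so $\varphi$ is a compactly supported $H^3$-function. Applying $Y$ to $\Delta^2e=\mu-\alpha^{-1}v_+$ gives
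$$
\Delta^2\varphi+\alpha^{-1}\mathbf 1_{\{v>0\}}\varphi=(Yg)\mathbf 1_D+[\Delta^2,Y]e .
$$

We test this equation with $\varphi$. The commutator has order at most four, so it contributes at most $C\|e\|_{H^2}\|\varphi\|_{H^2}$. Since $\partial_{s_i}$ is tangent to $\Gamma$, integration by parts in $D$ produces no boundary term, and
$$\Big|\int_D(Yg)(Yv)\Big|\le C\|v\|_{L^1(D)}.$$
Now (6) gives $\|\varphi\|_{H^2}^2+\alpha^{-1}\int_{\{v>0\}}\varphi^2\le C\varepsilon^3$. As $\varphi=m\,\partial_{s_i}w$ on $\Pi$, this proves (9).

For (10), observe that
$$
m^{-1}\Delta^2(mz)=\frac gm\mathbf 1_{\{t<0\}}+6\delta(t)-\frac{w_+}\alpha,\qquad \partial_t^4z=\partial_t^4w+6\delta(t).
$$
Each term of $m^{-1}\Delta^2(mz)-\partial_t^4z$ either has order at most three, or has order four and contains a tangential derivative. It is therefore a sum of $L^2$-functions and first derivatives of $L^2$-functions, whose norms are at most $C(\|z\|_{H^2}+\|\nabla_sz\|_{H^2})$. Since $\nabla_sz=\nabla_sw$, the claim follows from (9). ■

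## 4. Lower bound for the perimeter

We first show that a solution of the beam equation can become large only by oscillating. The statement allows errors of the size left by Lemma 3.

### 4.1. A perturbed beam equation

The characteristic roots of $Z''''+Z=0$ are $(\pm1\pm i)/\sqrt2$. Hence every solution satisfies
$$
Z(\tau+\sqrt2\pi)+Z(\tau-\sqrt2\pi)=-2\cosh(\pi)\,Z(\tau).
$$
As $2\sqrt2\pi<9$, a nonzero solution takes both signs on every interval of length 9. By compactness of the unit sphere of initial data,

$$
\int_\tau^{\tau+9}Z_\pm\ \ge\ c\,\big|(Z,Z',Z'',Z''')(\tau)\big| .\tag{11}
$$

**Lemma 4.** *Let $K\ge1$, let $I=[\tau_0,\tau_1]$ have length at least one, and let $W\in H^3(I)$ solve*
$$
W''''+W_+=q+F_0+F_1',\qquad K^{-1}\le q\le K .
$$
*Let $h\ge0$. Suppose that $F_0,F_1,h$ have $L^2(I)$-norm at most $K$, and that $\int_{\tau_0}^{\tau_0+1}|W|\le K$. If $I$ can be divided into $N$ intervals, on each of which either $W\ge-h$ a.e. or $W\le h$ a.e., then*
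$$
\log\big(1+|W''(\tau_1)|\big)\le C\,3^{N/2},
$$
*where $C$ depends only on $K$.*

*Proof:* The vector $X=(X_0,\dots,X_3)=(W,W',W'',W'''-F_1)$ is absolutely continuous, with
$$
X_0'=X_1,\quad X_1'=X_2,\quad X_2'=X_3+F_1,\quad X_3'=q-W_++F_0 .
$$
Put $R(\tau)=1+|X(\tau)|$. On $[\tau_0,\tau_0+1]$, the function $W$ differs by at most $C$ from the cubic polynomial with initial data $X(\tau_0)$. Hence $R(\tau_0)\le C$.

Label an interval of the partition "$+$" if $W\ge-h$ on it, and "$-$" otherwise. We may take $N$ minimal, so that the labels alternate. Among partitions with this $N$, we choose one that maximizes the sum of the breakpoints; it exists by compactness. If a "$-$" interval ends at $b<\tau_1$, then $W(b)\ge0$, since otherwise $b$ could be moved to the right. We now treat the two kinds of interval $[a,b]$.

*Case $W\ge-h$.* We have $W_+=W+W_-$ with $0\le W_-\le h$. Thus $X$ solves the first-order system for $Z''''+Z=0$, with a forcing term whose $L^1$-norm on intervals of length 9 is at most $C$. If $[\tau,\tau+9]\subset[a,b]$, then $W$ differs there by at most $C$ from the unforced solution with initial data $X(\tau)$. By (11) and $W_-\le h$, it follows that $R(\tau)\le C$. On the remaining part of $[a,b]$, which has length at most 9, we apply Gronwall's inequality. Therefore
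$$R(b)\le C\,R(a).\tag{12}$$

*Case $W\le h$.* Here $W_+$ has $L^2$-norm at most $K$ and can be included in $F_0$. Write $R=R(a)$. Four integrations give, for $0\le x\le b-a$,
$$
W(a+x)\ge\frac{x^4}{24K}-R(1+x)^3-C\big(x^{5/2}+x^{7/2}\big).
$$
The right side exceeds $K$ once $x\ge CR$. Since $h$ cannot exceed $K$ throughout a unit interval, $b-a\le CR$. Integrating the system again, we get
$$
|X_3|\le CR,\qquad|X_2|\le CR^2,\qquad|X_1|\le CR^3\quad\text{on }[a,b].\tag{13}
$$
Within distance one of $b$ there is a point of $[a,b]$ where $W\le\max(K,R)$. If $b<\tau_1$, it follows that $0\le W(b)\le CR^3$, and so
$$R(b)\le C\,R(a)^3.\tag{14}$$

There are at most $(N+1)/2$ intervals labeled "$-$". We iterate (12) and (14), using (13) on the last interval if its label is "$-$". This proves the lemma. ■

### 4.2. Application to $(\mathcal P)$

We shall average (10) over tubes of width $\varepsilon$ normal to $\Gamma$. The next lemma relates such averages to signs. Let $Q=(0,1)^{n-1}$, and fix $\rho\in C_c^\infty(Q)$ with $\rho\ge0$ and $\int\rho=1$.

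**Lemma 5.** *For $f\in H^3(Q)$ put*
$$
\bar f=\int_Q\rho f,\qquad\theta=|\{f>0\}|,\qquad k^2=\int_Q|D^3f|^2+\int_{\{f>0\}}|\nabla f|^2 .
$$
*Let $0<\eta\le\frac12$. If $\theta\ge\eta$, then $\bar f\ge-C_\eta k$. If $\theta\le1-\eta$, then $\bar f\le C_\eta k$. In all cases, $\big|\int\rho f_+-(\bar f)_+\big|\le Ck$.*

*Proof:* Let $\theta\ge\eta$. By Poincaré's inequality, $\nabla f$ is within $Ck$ of an affine field in $L^2(Q)$. The $L^2(Q)$-norm of an affine field is at most $C_\eta$ times its norm on any subset of measure at least $\eta$. Hence $\|\nabla f\|_{L^2}\le C_\eta k$, and so $\|f-\bar f\|_{L^2}\le C_\eta k$. This bounds $\big|\int\rho f_+-(\bar f)_+\big|$. Restricting the same estimate to $\{f>0\}$ bounds $(\bar f)_-$.

Let $\theta\le1-\eta$. Then $f_+$ vanishes on a set of measure at least $\eta$, so $\|f_+\|_{L^2}\le C_\eta k$. Therefore $0\le(\bar f)_+\le\int\rho f_+\le C_\eta k$.

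For $\eta=\frac12$, one of these two cases always applies. ■

**Theorem 6.** *Let $n\le3$ and let (A) hold. Then the solutions of $(\mathcal P)$ satisfy*
$$
\liminf_{\alpha\to0}\frac{\operatorname{Per}(\omega_\alpha)}{\log_3\log(1/\alpha)}\ge2\operatorname{Per}(D).
$$

*Proof:* Fix a patch $\Pi$, a number $\eta\in(0,\frac12)$, and a large number $\Lambda$.

*Step 1: Good tubes.* Fill $S$, up to a set of measure $O(\varepsilon)$, with disjoint cubes $s_\nu+\varepsilon Q$. On the tube over each cube define
$$
U(\sigma,\tau)=\alpha^{-1}w(s_\nu+\varepsilon\sigma,\varepsilon\tau),\qquad\sigma\in Q,\ |\tau|<d/\varepsilon .
$$
We evaluate $G$, $g$ and $m$ at the same point. Let $W(\tau)$, $\theta(\tau)$, $k(\tau)$ be the quantities $\bar f$, $\theta$, $k$ of Lemma 5 for $f=U(\cdot,\tau)$. For $n=1$ there is one tube, with $W=U$, $\theta=\mathbf 1_{\{U>0\}}$ and $k=0$. Put

$$
\mathcal E_\nu=\int k^2\,d\tau+\iint\Big(\varepsilon^{-2}|G|^2+|\varepsilon\,\partial_\tau^2U+6\tau_+|^2\Big)\,d\sigma\,d\tau+\varepsilon\iint_{\{\tau<-d/(2\varepsilon)\}}|U|\,d\sigma\,d\tau .
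$$

Changing variables bounds $\varepsilon^{n-1}\sum_\nu\mathcal E_\nu$ by

$$
\varepsilon^{-3}\!\int_\Pi\Big(|D_s^3w|^2+|G|^2+|\partial_t^2(w+t_+^3)|^2\Big)+\varepsilon^{-7}\!\int_{\Pi\cap\{w>0\}}|\nabla_sw|^2+\varepsilon^{-4}\!\int_{\Pi\cap\{t<-d/2\}}|w| .
$$

By Lemmas 2 and 3, this is at most $C$. Call a tube *good* if $\mathcal E_\nu\le\Lambda$. The bases of the other tubes have total area at most $C/\Lambda$.

*Step 2: The equation on a good tube.* In Steps 2 and 3, constants may depend on $\Lambda$ and $\eta$, but not on $\alpha$ or $\nu$.

The last term of $\mathcal E_\nu$ provides $\tau_0\le-d/(2\varepsilon)-1$ with $\int_{\tau_0}^{\tau_0+1}|W|\le C$. We also have $\int|\varepsilon W''+6\tau_+|^2\le C$. Hence every unit interval contains a point where $|\varepsilon W''+6\tau_+|\le C$. Taking such an interval sufficiently far to the right, we find $\tau_1\in(0,C)$ with

$$|W''(\tau_1)|\ge1/\varepsilon .\tag{15}$$

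Averaging (10) against $\rho$ gives $W''''+W_+=q+F_0+F_1'$ on $[\tau_0,\tau_1]$, where

$$
q=\int\rho\,\frac gm,\qquad F_1=\frac1\varepsilon\int\rho\,G_n,
$$
$$
F_0=\int\rho\,G_0-\frac1\varepsilon\sum_{i<n}\int(\partial_i\rho)\,G_i+\Big(W_+-\int\rho\,U_+\Big)-q\,\mathbf 1_{\{\tau>0\}} .
$$

Here $q\asymp1$. By Lemma 5 and $\tau_1\le C$, both $F_0$ and $F_1$ have $L^2$-norm at most $C$. The same holds for $h:=C_\eta k$.

*Step 3: Counting oscillations.* We bound the variation of $\theta$ from below. We may assume that it is finite, and we take $\theta$ right-continuous. Starting at $\tau_0$, cut the interval alternately at the first time when $\theta\le\eta$ and at the first subsequent time when $\theta\ge1-\eta$. This divides $[\tau_0,\tau_1]$ into
$$N\le2+\frac{\operatorname{Var}\theta}{1-2\eta}$$
intervals. In the interior of each, either $\theta>\eta$ or $\theta<1-\eta$ throughout. By Lemma 5, either $W\ge-h$ or $W\le h$ holds a.e. there. Lemma 4 and (15) give $\log(1/\varepsilon)\le C3^{N/2}$. Consequently,

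$$
\operatorname{Var}\theta\ge2(1-2\eta)\log_3\log(1/\alpha)-C .\tag{16}
$$

*Step 4: Summation.* Write $dx=J(s,t)\,ds\,dt$. The field $\partial_t$ has unit length, and integration in $\sigma$ does not increase variation. The perimeter of $\omega_\alpha$ inside a tube is therefore at least
$$
(\inf J)\,\varepsilon^{n-1}\operatorname{Var}\theta\ \ge\ (1-C_0d-C\varepsilon)\,|\Gamma_\nu|\operatorname{Var}\theta .
$$
Here the infimum is taken over the tube, $|\Gamma_\nu|$ is the area of its base, and $C_0$ depends only on the curvature of $\Gamma$.

We sum (16) over the good tubes and divide by $\log_3\log(1/\alpha)$. Then we let $\alpha\to0$, $\Lambda\to\infty$, $\eta\to0$ and $d\to0$, in this order. The patch contributes at least twice the area of its base. Finitely many disjoint patches cover $\Gamma$ up to arbitrarily small area, and the theorem follows. ■

A convex subset of $\Omega$ has perimeter at most that of a ball containing $\Omega$. Under (A), assembling $\omega_\alpha$ from convex devices therefore takes at least $c\log\log(1/\alpha)$ of them for small $\alpha$.

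## 5. Examples

The first example shows that every smooth shape occurs in (A), and the second that Theorem 6 is sharp. In both we identify $p_0$ as follows. Let $p_0$ be admissible in (3), and suppose that $y_0:=\Delta p_0+y_d\in H_0^1(\Omega)$. If $\mu=-\Delta y_0$ is a nonnegative measure supported in $\{p_0=\beta\}$, then
$$(y_0,\Delta(p-p_0))=\int(\beta-p)\,d\mu\ge0$$
for every admissible $p$. Hence $p_0$ solves (3).

**Example 1.** Let $\beta>0$, and let $D\Subset\Omega$ be any nonempty smooth open set. Choose $\lambda>0$ with $24\lambda>12\,\Delta t$ on $\Gamma$, and set
$$p_0=\zeta\,(\beta-t_+^3+\lambda t_+^4).$$
Here $0\le\zeta\le1$ is a cutoff equal to one near $\overline D$. We take its support so close to $\overline D$ that $p_0$ is smooth and $0\le p_0<\beta$ outside $\overline D$. The outer limit of $\Delta^2p_0$ on $\Gamma$ is $24\lambda-12\,\Delta t>0$. Thus $\Delta^2p_0|_{\Omega\setminus\overline D}$ extends to some $g\in C^\infty(\overline\Omega)$ that is positive on $\overline D$.

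Let $y_d\in H_0^1(\Omega)$ solve $-\Delta y_d=g$. Then $y_d$ is smooth and $-\Delta y_0=g\mathbf 1_D+6\delta(t)$. So (A) holds with the prescribed $D$.

**Example 2.** Let $\Omega$ be the unit ball and $y_d=(1-|x|^2)/(2n)$, so that $g=1$. For $r_0\in(0,1)$, let $\psi$ solve $\Delta\psi=1$ in $\{r_0<|x|<1\}$ with zero boundary values, and extend it by zero. Let $p_0\in V$ solve $\Delta p_0=\psi$.

Since $\psi<0$ for $r_0<|x|<1$, the function $p_0$ equals a constant $\beta(r_0)>0$ on $B_{r_0}$ and decreases strictly in the radius outside. Moreover,
$$-\Delta y_0=\mathbf 1_{B_{r_0}}+|\psi'(r_0+)|\,\delta(t).$$
Thus (A) holds with $\beta=\beta(r_0)$ and $D=B_{r_0}$. The function $\beta(r_0)$ is continuous and tends to zero as $r_0\to1$, so every $\beta$ below $\beta_*:=\sup_{r_0}\beta(r_0)$ is obtained. For $n=1$ one finds $\beta(r_0)=(1-r_0)^4/24$.

By a *shell* we mean a set $\{r<|x|<r'\}$. For $n=1$ this is a pair of intervals.

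**Theorem 7.** *In Example 2, let $n\le3$ and $0<\beta<\beta_*$. For small $\alpha$, the set $\omega_\alpha$ consists of a central ball and*
$$N(\alpha)=\log_3\log(1/\alpha)+O(1)$$
*shells $S_0,S_1,\dots$, numbered from the outside. Uniformly for $j\le N(\alpha)-C$, the shell $S_j$ has thickness $\asymp\alpha^{1/4}$, and*
$$
\max_{S_j}u_\alpha\asymp\alpha^{-3^{-j}/4},\qquad\operatorname{dist}(S_{j-1},S_j)\asymp\alpha^{(1-3^{-j})/4}\quad(j\ge1\text{ in the latter}).
$$
*Moreover, $\operatorname{Per}(\omega_\alpha)/\log_3\log(1/\alpha)\to2\operatorname{Per}(D)$.*

*Proof:* The solution is radial by uniqueness. Since $p_0\ge0$, Lemma 2 gives $p_\alpha>-\beta$ for small $\alpha$. As functions of $\xi=|x|/\varepsilon$, define
$$
Z=\frac{p_\alpha-\beta}\alpha-1,\qquad\Psi=LZ,\qquad\text{where } Lf=\xi^{1-n}(\xi^{n-1}f')' .
$$
Then $u_\alpha=(Z+1)_+$, and

$$
L\Psi=-\max(Z,-1),\qquad Z(1/\varepsilon)<-1,\qquad\Psi(1/\varepsilon)=0 .\tag{17}
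$$

We call a maximal interval on which $Z\ne0$ an *arch*.

*Step 1: $Z\to0$ uniformly on compact subsets of $D$.* The function $z=p_\alpha-\beta-\alpha$ solves $\Delta^2z=-\max(z/\alpha,-1)$, and $|z|\le C\varepsilon^{3/2}$ in $D$. Hence
$$-z\,\Delta^2z\ge\frac{z^2}{\max(\alpha,|z|)}\ge c\,\varepsilon^{-3/2}z^2\quad\text{in }D .$$
For balls $B'\Subset B''\subset D$, inequality (5) gives $\int_{B'}z^2\le C\varepsilon^{3/2}\int_{B''}z^2$. By iteration, $z$ is smaller than any power of $\varepsilon$ in $L^2_{\rm loc}(D)$. Since $|\Delta^2z|\le|z|/\alpha$, interior estimates give the same in $L^\infty_{\rm loc}(D)$.

*Step 2: Sign pattern.* We claim that at each positive zero of $Z$, the numbers $Z',\Psi,\Psi'$ are nonzero and have the same sign. The argument is of a classical type; compare [9].

Say that a function *falls* on an interval if it is first positive and then negative, apart from the dividing point. Either part may be empty. Let $(a,b)$ be a positive arch such that either $a=0$, or $Z',\Psi,\Psi'\ge0$ at $a$. By (17), $\xi^{n-1}\Psi'$ decreases strictly, so $\Psi'$ falls. Then $\Psi$ falls, because either $\Psi(a)\ge0$, or $a=0$ and $\Psi'<0$. Since $\xi^{n-1}Z'$ is nonnegative at $a$ and has derivative $\xi^{n-1}\Psi$, the function $Z'$ falls as well.

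If $Z(b)=0$, then $Z'$ becomes negative, and $\Psi$ and $\Psi'$ have become negative no later. The monotonicity just described makes all three strictly negative at $b$. Negative arches are treated in the same way with reversed signs.

The claim now follows by induction from the origin. Indeed, $(Z(0),\Psi(0))\ne(0,0)$, and zeros cannot accumulate, since otherwise uniqueness for the initial value problem would give $Z\equiv0$. We have also shown that $|Z|$ is unimodal on each arch. In particular, a negative arch contains at most one component of $\{Z\le-1\}$.

For consecutive zeros $0<a<b$ we further have

$$
b^{2n-2}|\Psi(b)|\ge2\,a^{2n-2}|\Psi(a)| .\tag{18}
$$

To see this for a positive arch, use a coordinate $x\in[0,1]$ with $dx$ proportional to $\xi^{1-n}d\xi$. Then $\Psi$ is concave in $x$, and $Z_{xx}$ is a positive constant times $\xi^{2n-2}\Psi$. Taylor's formula and $Z'(a)>0$ give
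$$
0\ge\int_0^1(1-x)\,\xi^{2n-2}\,\Psi\,dx\ge\tfrac13a^{2n-2}|\Psi(a)|-\tfrac16b^{2n-2}|\Psi(b)| .
$$
Negative arches are again symmetric.

From now on we work in $\xi\ge r_0/(2\varepsilon)$. In this range all values of $\xi^{n-1}$ are comparable, and $L=\partial_\xi^2+O(\varepsilon)\partial_\xi$.

*Step 3: Positive arches.* Where $Z\ge-1$, equation (17) is linear and is a small perturbation of $Z''''+Z=0$. By (11), for small $\varepsilon$, the function $Z$ takes both signs on any interval of length 9 on which $Z\ge-1$.

Consider a positive arch, and let $M$ be the length of the vector $(Z',\Psi,\Psi')$ at its left end. The arch has length at most 9, so $Z,Z',\Psi,\Psi'$ are $O(M)$ on it. Its length is at least $c$, because a component of size at least $M/2$ must change sign. We claim that

$$
\max Z\asymp M,\qquad\text{and}\qquad|Z'|\asymp|\Psi|\asymp|\Psi'|\asymp M\ \text{ at the right end}.\tag{19}
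$$

If a lower bound failed along a sequence $\varepsilon\to0$, we could divide by $M$ and pass to a nonzero solution of $Z''''+Z=0$. This limit starts at zero with nonnegative derivatives. It is nonnegative on an interval of positive length and vanishes at its right end. By the argument of Step 2, its first three derivatives are negative at its first subsequent zero, so that zero is the right end. This contradicts the failure of the bound.

*Step 4: Negative arches.* Let $(a,b)$ be the negative arch following a positive one, and now put $M=|\Psi(a)|$. Either $Z(b)=0$, or $b=1/\varepsilon$ and $\Psi(b)=0$. On this arch $0\le L\Psi\le1$. By Steps 2 and 3, $L\Psi=1$ except on a set of length at most 18. Integrating four times and using (19), we get
$$Z(a+x)\ge c\,(x-18)_+^4-CM(1+x)^3 .$$
Therefore

$$
b-a\le C(1+M),\qquad|Z'|+|\Psi|+|\Psi'|\le C(1+M)^3\ \text{ on }[a,b].\tag{20}
$$

In the other direction, $\Psi'(a+x)\le-cM+Cx$. For a small $c_1>0$ and $0<x\le c_1M$, it follows that $\Psi(a+x)<0$ and $Z(a+x)\le-cMx^3$. Hence

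$$b-a\ge c_1M,\qquad\min Z\le-cM^4 .\tag{21}$$

Suppose that $Z(b)=0$ and $M\ge1$. By Step 2, $\xi^{n-1}Z'$ increases to the right of the minimum of $Z$. Thus

$$Z'(b)\ge c\,\frac{|\min Z|}{b-a}\ge cM^3 .\tag{22}$$

*Step 5: Counting.* Let $a_0>a_1>\dots>a_\ell$ be the right ends of the positive arches contained in our range, and set $M_j=|\Psi(a_j)|$.

By Steps 1 and 3, the innermost of these arches lies within distance 27 of $r_0/(2\varepsilon)$, and $M_\ell\to0$. Uniform convergence of $p_\alpha$ shows that the outermost arch $(a_0,1/\varepsilon)$ has length $\asymp1/\varepsilon$. Hence $M_0\asymp1/\varepsilon$, by (20) and (21). Combining (19), (20) and (22) gives

$$
M_{j-1}\le C(1+M_j)^3,\qquad\text{and}\qquad M_{j-1}\asymp M_j^3\ \text{ if }M_j\ge1 .
$$

Fix a large constant $M_*$. The indices with $M_j\ge M_*$ then form a set $\{0,\dots,j_*\}$, with $j_*<\ell$ and $M_{j_*}\le C(1+M_*)^3$. For $j\le j_*$, the recursion yields

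$$\log M_j=3^{-j}\log(1/\varepsilon)+O(1),\tag{23}$$

with a remainder bounded independently of $j$ and $M_*$. If $M_*$ is large enough, (23) at $j=j_*$ shows that $3^{-j_*}\log(1/\varepsilon)\asymp1$. That is,
$$j_*=\log_3\log(1/\alpha)+O(1).$$

For $1\le j\le j_*$, the negative arch starting at $a_j$ contains exactly one component of $\{Z\le-1\}$, of length $\asymp M_j$. For $j>j_*$, inequality (18) gives $M_j\le C4^{-(j-j_*)}$. Once $j-j_*$ exceeds a constant, the linear estimate of Step 3 shows that $|Z|\le CM_j<1$ on this arch, so it contains no such component. By Step 1 there is none in $\xi\le a_\ell$ either. Hence $N(\alpha)=j_*+O(1)$.

For $j<j_*$, the shell $S_j$ consists of the positive arch ending at $a_j$ and two adjacent intervals of length at most 9. Its thickness, its amplitude and its distance from $S_{j-1}$ now follow from Step 3 and (23), after multiplying lengths by $\varepsilon$.

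Finally, Step 1 and uniform convergence show that the radii of all $2N(\alpha)+1$ boundary spheres tend to $r_0$ uniformly. Thus
$$\operatorname{Per}(\omega_\alpha)\le(2N(\alpha)+1)(\operatorname{Per}(D)+o(1)),$$
which matches Theorem 6. ■

The growth in (1) is very slow. It excludes bounds that are uniform in $\alpha$, but it does not predict many devices at values such as $\alpha=10^{-4}$ used in [11]. We have proved the matching upper bound and the count of components only for Example 2. Whether they extend to all data satisfying (A) is left open.
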